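# Logarithmic Number Systems Asymptotically Minimize Datapath Width and Table Address Length Among Compact Number Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

A logarithmic number system (LNS) makes multiplication trivial and pays for this in addition. Could some other encoding of the reals lower the combined cost? We consider all encodings by $n$-bit words, and the multiply-add $xy+z$ with error at most $2^{-p}$. For *compact* encodings, those with $n=p+o(p)$, we prove two sharp lower bounds.

First, however the bit positions are ordered along a datapath, $(2/3-o(1))p$ bits must cross some boundary between positions. Second, a program that executes at most $\log p/(20\log\log p)$ additions, shifts, Boolean operations, branches and table reads, on registers of at most $n\log n$ bits, must use $(1-o(1))p$ table address bits in total. A bounded number of reads therefore forces a table of exponential size.

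LNS attains both bounds. In the usual bit order, a binary floating-point multiplier alone must move $6p/5-O(1)$ bits. For encodings of any length and redundancy whose range reaches $2^p$, we show that the adder or the multiplier must still move $\Omega(p)$ bits.

## 1 Introduction

Much of the cost of arithmetic hardware lies in moving and storing bits, and the number format decides which operation bears that cost. Fixed-point numbers are added with a carry chain, but their multiplication mixes all bit positions. LNS stores a fixed-point logarithm, so the carry chain now multiplies. Addition and subtraction then require the functions
$$\Phi^\pm(d)=\log_2(1\pm2^d),$$
which are evaluated from tables. Nguyen, Solovyev and Gopalakrishnan [1] proved error bounds for the main table-based methods, so that these tables need not be over-provisioned.

Such bounds size a given design. They leave open whether the cost belongs to LNS or to arithmetic itself. Many hybrid formats have been proposed in the hope of making both operations cheap, and an arbitrary assignment of values to bit strings offers far more freedom than any of them. This paper determines the optimum over all compact formats for two cost measures:

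- the number of bits that must travel between bit positions;
- the number of bits that must be presented to look-up tables.

In both cases LNS is optimal to leading order.

**Rigorous problem statement.** A format assigns real values to $n$-bit words in any manner. A *unit of precision $p$* computes $xy+z$ for $x,y,z\in[1,2]$ with error at most $2^{-p}$, in a format that resolves $[1,2]$ to that accuracy. Its *excess* is $e=n-p$. In conventional formats $e$ consists of the sign, the exponent field and a few guard bits.

Place bit $i$ of the operands and of the result at position $i$ on a line. The *width* of the unit is the communication needed across the worst boundary between positions. The *address length* of a program is the total number of address bits in its table reads. Section 3 gives the formal definitions.

**Key results.**

1. Every unit has width at least $\frac23p-O(e+\log p)$ (Theorem 6.2).
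2. Every word program for a unit that executes at most $\log p/(20\log\log p)$ instructions has address length at least $p-O(e+p/\log p)$ (Theorem 7.3). Word programs have no multiplication instruction, but may shift by data-dependent amounts.
3. LNS achieves width $\frac23p+O(\log p)$ and address length $p+O(1)$. The width bound also covers subtraction, up to the singularity of $\Phi^-$ (Section 9).
4. Suppose a format of any length adds and multiplies with error $2^{-p}$ on $[-4,4]$ and has values of every magnitude up to $2^p$. Then its adder or its multiplier has width $\Omega(p)$ (Theorem 8.2).

These results are asymptotic, and we make no numerical claim for 8-bit or 32-bit formats. Width counts communication and does not charge for the logic at a single position.

**Comparison with floating-point.** In the usual bit order, multiplying binary significands requires width $\frac65p-O(1)$ (Proposition 9.3). Asymptotically, this is $1.8$ times the width of an LNS multiplication and an LNS addition together.

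**Organization.** Section 2 discusses earlier work and Section 3 fixes the models. Section 4 outlines the argument. Section 5 proves a counting theorem, from which Sections 6 and 7 derive the two sharp bounds. Section 8 treats redundant formats, Section 9 establishes tightness, and Section 10 concludes.

## 2 Related Work

**Table-based LNS.** The European Logarithmic Microprocessor [2] evaluates $\Phi^\pm$ by interpolation, error correction and co-transformation. The errors of these three techniques are bounded in [1]. The exponent $2/3$ is familiar as an upper bound from bipartite tables [7].

**Hybrid formats.** Semi-logarithmic systems [3], other bases [4] and the logarithmic arithmetic of Johnson [5] redistribute the cost of the operations. Brent [6] uses LNS as the reference for *representation* error. These works compare particular formats.

**Lower bounds for binary arithmetic.** Brent and Kung [8] and Abelson and Andreae [9] proved area–time bounds for binary multiplication by measuring the information that crosses a cut. The exponent $6/5$ appears in the work of Amano and Maruoka [10] and Sauerhoff [11] on decision diagrams for the middle bit of a product. Proposition 9.3 is its analogue in our model and is included for comparison only. Brodnik, Miltersen and Munro [12] prove lower bounds for binary word programs without multiplication.

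**Lower bounds for arbitrary encodings.** Winograd [13] bounded the delay of multiplication under arbitrary encodings. The closest work is that of Yao [14], who asked whether some "ideal" representation makes all arithmetic operations efficient in VLSI. He answered negatively for exact finite-field arithmetic, through an area–time bound for $x+yz$. The idea of testing an unknown encoding on a multiply-add is his.

**Points and lines.** Two points determine a line, so the information shared by an incident point and line cannot be extracted. This observation goes back to Muchnik [15]; see [16]. Our averaging arguments are discrete forms of Kaufman's projection argument [17]. Counting points scale by scale is standard in discretized sum-product theory [18], and the choice of interval in Lemma 8.1 is the "two ends" device of Wolff [19].

**Comparison.** Rounded real arithmetic differs from a prime field because leading digits can be computed almost without the trailing ones. Example 2 shows that this can remove the lower bound altogether. To our knowledge, no earlier result finds the optimal leading constant over all compact encodings of the reals, or proves a table-size bound that is independent of the encoding.

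## 3 Background, Notations

Logarithms are to base 2. We write $\delta=2^{-p}$, $[n]=\{1,\dots,n\}$ and $\bar J=[n]\setminus J$. Throughout, $p$ is sufficiently large. The implied constants in the lower bounds are absolute.

**Formats and units.** A *format* is a set $S\subseteq\{0,1\}^n$ with an arbitrary map $v:S\to\mathbb R$. Words $X,Y,Z,W$ have values $x,y,z,w$. A *unit of precision $p$* consists of:

- a format with a value in each interval $[1+i\delta,\,1+(i+1)\delta)$, $0\le i<2^p$;
- a map $(X,Y,Z)\mapsto W(X,Y,Z)\in S$ such that
$$|w-(xy+z)|\le\delta\qquad\text{whenever }x,y,z\in[1,2].\tag{1}$$

Thus $e=n-p\ge0$. A multiplier followed by an adder, each with error at most $\delta/2$, satisfies (1).

**Width.** A *cut* is a set $J\subseteq[n]$. One party holds the operand bits in $J$ and must produce the result bits in $J$. The other party does the same for $\bar J$. The cost of the cut is the least worst-case number of bits exchanged by a deterministic protocol that is correct on the admissible operands.

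The *width* of an operation is the largest cost of a cut $[k]$, $0\le k\le n$. Permuting the positions of a format gives another format, so our lower bounds cover every bit order. The width of a composition is at most the sum of the widths.

> **Example 1: LNS at one cut.** Suppose one party holds the $a$ leading bits of the argument $d$ of $\Phi^+$, and the other holds the remaining $p-a$ bits. The first party can send its $a$ bits, and then needs only $O(1)$ bits back to correct its own estimate of $\Phi^+(d)$. Alternatively, the second can send its $p-a$ bits and receive $p-a$ result bits. The cost is at most $\min(a,2(p-a))+O(1)\le\frac23p+O(1)$.

> **Example 2: A redundant format.** Write a fixed-point number of bounded range twice, first from the most significant bit down and then back up. At any cut $[k]$, one party has complete copies of the operands and the other has leading segments. The latter can compute its segment of the result to within $O(1)$ units, so the width is $O(1)$. Hence Theorem 6.2 must depend on the excess, and Theorem 8.2 needs its assumption on the range.

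**Word programs.** Registers have $b$ bits, where $n\le b\le n\log n$. Operands and result occupy the $n$ lowest positions of their registers. All other bits start at zero. An instruction is one of the following:

- loading a constant, or applying a bitwise Boolean operation;
- adding or subtracting modulo $2^b$;
- shifting logically, left or right, by the amount in the $\lceil\log b\rceil$ lowest bits of a register;
- counting leading zeros, or branching on whether a register is zero;
- reading a table of $2^j$ arbitrary $b$-bit words, addressed by the $j$ lowest bits of a register.

The *address length* is the maximum, over runs, of the sum of the numbers $j$. A short multiplier, as used for interpolation in [1, 2], can be modelled as a table addressed by both of its factors.

**Test inputs.** Choose one word from each interval $[1+i\delta,1+(i+1)\delta)$ with $i$ even. This gives a set $S_0$ of $N=2^{p-1}$ words whose values are more than $\delta$ apart. Let $\omega=(X,Y,Z)$ be uniform on $\Omega=S_0^3$, and let $W=W(\omega)$.

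For $U\in\{X,Y,Z,W\}$, let $S_U$ be the set of words that $U$ can equal. For every interval $I$ of length at least $\delta$,
$$\Pr[v(U)\in I]\le8|I|.\tag{2}$$
For $U=W$, this follows by fixing $x,y$, which confines $z$ to an interval of length $|I|+2\delta$. The other cases are immediate. Consequently, for every $f\ge0$,
$$\mathbb E f(U)\le8\delta\sum_{u\in S_U}f(u).\tag{3}$$

**Rectangles.** The *$J$-hybrid* of two words takes its bits in $J$ from the first word and its other bits from the second. Hybrids of inputs are formed word by word.

A set $R\subseteq\Omega$ is a *$J$-rectangle* if the following holds: whenever the $J$-hybrid of $\omega,\omega'\in R$ lies in $\Omega$, its result is the $J$-hybrid of $W(\omega)$ and $W(\omega')$. A $J$-rectangle is also a $\bar J$-rectangle. Inputs with the same transcript form a rectangle, so a cut of cost $c$ partitions $\Omega$ into at most $2^c$ rectangles.

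## 4 High Level Overview of the Analysis

The relation $w\approx xy+z$ says that the *point* $(x,w)$ lies on the *line* with coefficients $(y,z)$. There are about $2^{3p}$ test inputs. Inside a rectangle we fix $2n$ further bits, chosen so that one party can move only the point and the other only the line. Every remaining point then lies on every remaining line. If the points spread over a distance $2^t\delta$ and the lines over $2^{t'}\delta$, this forces $t+t'\le p+O(1)$.

To count these points and lines without knowing the format, we attach a *profile* to each word. It records how many words a party can reach, at each distance, by changing only its own bits. The profiles determine a *saving* $D_J$, and Section 5 shows that about $2^{p-D_J}$ rectangles are needed.

It remains to find a cut with small saving.

- **Width.** As the cut moves along the word, the profiles change slowly from one extreme to the other. A continuity argument finds a cut with saving at most about $p/3$.
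- **Tables.** A short program almost preserves a partition of the positions into many small blocks. A random union of blocks has saving $o(p)$.

## 5 Rigorous Bound on the Number of Rectangles

Fix a unit and a nonempty family $\mathcal J$ of cuts that is closed under complement. Put
$$\lambda=e+\log n+\log|\mathcal J|.$$
Two words are *$J$-variants* if they agree outside $J$. For $t\in\{0,\dots,p\}$, let $r_t=8\cdot2^t\delta$ and
$$A^U_J(u,t)=\#\{u'\in S_U:\ u'\text{ is a $J$-variant of }u,\ |v(u')-v(u)|\le r_t\}.$$
The *profile* $a^U_J(t)=\log A^U_J(U,t)\ge0$ is a function of the input $\omega$. We omit $U$ when it is fixed.

Lemma 5.1 shows that, in any format, most profiles resemble the count of positions of $J$ among the last $t$ digits of a binary number.

**Lemma 5.1.** *For at least $3/4$ of the inputs, the following hold for all $U$, all $J,J'\in\mathcal J$ and all $t,t'$.*

*(a) If $J\subseteq J'$ and $t\le t'$, then $0\le a_{J'}(t')-a_J(t)\le|J'\setminus J|+t'-t+O(\lambda)$.*

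*(b) $a_J(t)+a_{\bar J}(t)\le t+O(\lambda)$.*

*(c) $|J|-O(\lambda)\le a_J(p)\le|J|$.*

*Proof.* The lower bound in (a) and the upper bound in (c) always hold. For the rest, we bound the means of $O(n^2|\mathcal J|^2)$ nonnegative random variables. By Markov's inequality and a union bound, with probability at least $3/4$ none of them exceeds its bound by more than a factor $2^{O(\lambda)}$.

(a) Let $g=2^{|J'\setminus J|+t'-t+1}$ and fix $u'$. Consider the $J'$-variants $u$ of $u'$ whose values are within $r_{t'}$ of $v(u')$. They split into at most $g$ groups, each having fixed bits in $J'\setminus J$ and values in one interval of length $r_t$. If $u$ is in a group, then $A_J(u,t)$ is at least the size of that group. So each group contributes at most $1$ to $\sum_u1/A_J(u,t)$. Summing over $u'$ gives
$$\sum_u\frac{A_{J'}(u,t')}{A_J(u,t)}\le2^ng.$$
By (3), this ratio has mean at most $8\cdot2^eg$.

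(b) Let $M(u)$ count the words of $S_U$ with values within $3r_t$ of $v(u)$. By (2),
$$\mathbb E M(U)\le2^n\cdot48r_t=O(2^{e+t}).$$
The product $A_J(u,t)A_{\bar J}(u,t)$ counts pairs $(u',u'')$. Such a pair determines $u$, which agrees with $u'$ outside $J$ and with $u''$ on $J$. Moreover, $u''$ is one of the words with value within $2r_t$ of $v(u')$, and there are at most $M(u)$ such words. Summing first over $u''$ and then over $u'$ gives
$$\sum_u\frac{A_J(u,t)A_{\bar J}(u,t)}{M(u)}\le2^n.$$
So this ratio has mean at most $8\cdot2^e$. Multiplying the resulting bounds on the ratio and on $M(U)$ proves (b).

(c) All values in $S_U$ are within $r_p=8$ of one another. Hence $\sum_u1/A_J(u,p)\le2^{n-|J|}$, and $2^{|J|}/A_J(U,p)$ has mean at most $8\cdot2^e$. ∎

Define
$$F_J(t)=a^X_J(t)+a^W_J(t)-t,\qquad G_J(t)=a^Y_J(t)+a^Z_J(t)-t.$$
Lemma 5.2 shows that these quantities control how freely a party can move the point or the line. For $1\le t\le p$, define two counts:

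- $\mathrm{Pt}_J(t)$ is the number of $J$-variants $X'\in S_0$ of $X$ such that $2^{t-1}\delta<|x'-x|\le2^t\delta$ and $W(X',Y,Z)$ is a $J$-variant of $W$.
- $\mathrm{Ln}_J(t)$ is the number of pairs $(Y',Z')\in S_0^2$ of $J$-variants of $Y$ and $Z$ such that $2^{t-1}\delta<|y'-y|\le2^t\delta$ and $W(X,Y',Z')=W$.

**Lemma 5.2.** *For at least $3/4$ of the inputs, for all $J\in\mathcal J$ and $1\le t\le p$,*
$$\mathrm{Pt}_J(t)\le2^{F_J(t)+O(\lambda)},\qquad\mathrm{Ln}_J(t)\le2^{G_J(t)+O(\lambda)}.$$

*Proof.* Group the pairs $(\omega,X')$ counted by $\mathrm{Pt}_J(t)$ according to $(X,X',W,W')$, where $W'=W(X',Y,Z)$. By (1),
$$|w-w'-(x-x')y|\le2\delta.$$
Thus $|w-w'|\le r_t$, so each pair $(X,W)$ occurs in at most $A^X_J(X,t)A^W_J(W,t)$ groups. Within a group, $y$ lies in an interval of length $2^{3-t}$. This leaves at most $9\cdot2^{p-t}$ choices of $Y$, and then at most $3$ choices of $Z$. Therefore
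$$\mathbb E\,\frac{\mathrm{Pt}_J(t)}{A^X_J(X,t)A^W_J(W,t)}\le\frac{N\cdot2^n\cdot27\cdot2^{p-t}}{N^3}=108\cdot2^{e-t}.$$

For lines, group according to $(Y,Y',Z,Z')$. Now $|x(y-y')+z-z'|\le2\delta$. Hence $|z-z'|\le r_t$, and each group allows at most $9\cdot2^{p-t}$ choices of $X$. Therefore
$$\mathbb E\,\frac{\mathrm{Ln}_J(t)}{A^Y_J(Y,t)A^Z_J(Z,t)}\le\frac{N^2\cdot9\cdot2^{p-t}}{N^3}=18\cdot2^{-t}.$$
Markov's inequality and a union bound finish the proof. ∎

Call an input *regular* if it satisfies both lemmas. At least $N^3/2=2^{3p-4}$ inputs are regular. Let
$$\mathcal T=\{(t,t')\in\mathbb Z_{\ge0}^2:t+t'\le p\},$$
and define the *saving*
$$D_J(\omega)=\max_{(t,t')\in\mathcal T}\big(F_J(t)+G_{\bar J}(t')\big).$$

**Lemma 5.3.** *For $J\in\mathcal J$, a $J$-rectangle contains at most $2^{2p+s+O(\lambda)}$ regular inputs with $D_J\le s$.*

*Proof.* Split the rectangle into at most $2^{2n}$ classes by fixing the bits of $Y,Z$ in $J$ and the bits of $X,W$ in $\bar J$. Let $K$ be a class containing a regular input $\omega=(X,Y,Z)$ with $D_J(\omega)\le s$. Since $2n=2p+2e$, it suffices to show that $|K|\le2^{s+O(\lambda)}$.

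Let $\mathcal P$ be the set of first operands occurring in $K$, and $\mathcal L$ the set of pairs of second and third operands. Then $|K|\le|\mathcal P||\mathcal L|$.

The $J$-hybrid of $\omega',\omega''\in K$ is $(X',Y'',Z'')$, which lies in $\Omega$. By the rectangle property, its result is $W(\omega')$. So on $\mathcal P\times\mathcal L$ the result depends only on the first operand, and it is a $J$-variant of $W$.

Take $X'\in\mathcal P$ and $(Y',Z')\in\mathcal L$. By (1), both $x(y-y')+z-z'$ and $x'(y-y')+z-z'$ have absolute value at most $2\delta$. Subtracting gives
$$|x-x'|\,|y-y'|\le4\delta.\tag{4}$$
Let $t,t'\ge0$ be the least integers such that $|x-x'|\le2^t\delta$ on $\mathcal P$ and $|y-y'|\le2^{t'}\delta$ on $\mathcal L$. Both are at most $p$. If both are positive, (4) gives $t+t'\le p+3$, and otherwise this inequality is trivial.

At most three members of $\mathcal L$ have $Y'=Y$. Hence
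$$|\mathcal P|\le1+\sum_{\tau=1}^{t}\mathrm{Pt}_J(\tau),\qquad|\mathcal L|\le3+\sum_{\tau'=1}^{t'}\mathrm{Ln}_{\bar J}(\tau').$$
Since $F_J(0)$ and $G_{\bar J}(0)$ are nonnegative, Lemma 5.2 yields $\tau\le t$ and $\tau'\le t'$ with
$$\log|K|\le F_J(\tau)+G_{\bar J}(\tau')+O(\lambda).$$
Lowering $\tau$ and $\tau'$ by at most $3$ in total brings the pair into $\mathcal T$. By Lemma 5.1(a), this changes the right side by $O(\lambda)$. ∎

> **Theorem 5.4.** Let $\mathcal R$ be a collection of pairs $(R,J)$, where $J\in\mathcal J$ and $R$ is a $J$-rectangle. Suppose that for every regular $\omega$ some pair has $\omega\in R$ and $D_J(\omega)\le s$. Then
> $$\log|\mathcal R|\ge p-s-O(\lambda).$$

*Proof.* By Lemma 5.3, $2^{3p-4}\le|\mathcal R|\,2^{2p+s+O(\lambda)}$. ∎

## 6 Rigorous Lower Bound on the Width

Let $\mathcal J$ consist of the cuts $[k]$ and their complements. Then $\lambda=O(e+\log p)$. The next lemma is the source of the constant $2/3$.

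**Lemma 6.1.** *Every regular input has $D_J\le p/3+O(\lambda)$ for some $J\in\mathcal J$.*

*Proof.* For $q=(t,t')\in\mathcal T$, put
$$H_k(q)=F_{[k]}(t)-G_{[k]}(t'),\qquad d(q)=t-t'.$$
Lemma 5.1(b) gives $F_{\bar J}\le-F_J+O(\lambda)$ and $G_{\bar J}\le-G_J+O(\lambda)$. Hence
$$D_{[k]}\le\max H_k+O(\lambda),\qquad D_{\overline{[k]}}\le\max(-H_k)+O(\lambda).\tag{5}$$

There is a positive $\eta=O(\lambda)$ such that, for all $k,q,q'$:

1. $|H_k(q)-H_k(q')|\le\|q-q'\|_1+\eta$.
2. $|H_{k+1}(q)-H_k(q)|\le\eta$.
3. $|H_k(0,0)|\le\eta$ and $|H_k(p,0)+H_k(0,p)|\le\eta$.
4. $|H_0(q)+d(q)|\le\eta$ and $|H_n(q)-d(q)|\le\eta$.

Properties 1 and 2 follow from Lemma 5.1(a). Property 3 holds because all four profiles are $O(\lambda)$ at $t=0$ and $k+O(\lambda)$ at $t=p$. For property 4, note that $a_\emptyset(t)=0$. Also $a_{[n]}(t)=t+O(\lambda)$, by part (b) for the upper bound and parts (a) and (c) for the lower bound.

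By (5), it suffices to refute the following supposition: for every $k$, both $\max H_k$ and $\max(-H_k)$ exceed $p/3+3\eta$.

Fix $k$. Call $q$ *high* if $H_k(q)>p/3+2\eta$, and *low* if $H_k(q)<-p/3-2\eta$. By properties 1 and 3, every such point has $p/3<\|q\|_1\le p$.

*Points of opposite kinds are far apart.* If $q$ is high and $q'$ is low, property 1 gives $\|q-q'\|_1>2p/3$. We have
$$\|q-q'\|_1=\max\Big(\big|\|q\|_1-\|q'\|_1\big|,\ |d(q)-d(q')|\Big),$$
and the first entry is below $2p/3$. So
$$|d(q)-d(q')|>2p/3.\tag{6}$$

*Points of the same kind are close.* Let $q,q'$ be high, with $d(q)\le d(q')$. The distance from $q$ to $(0,p)$ is $p+d(q)$, and the distance from $q'$ to $(p,0)$ is $p-d(q')$. By properties 1 and 3,
$$2p/3+4\eta<H_k(q)+H_k(q')\le2p-\big(d(q')-d(q)\big)+3\eta.$$
Thus
$$|d(q)-d(q')|<4p/3.\tag{7}$$
The same argument applies to two low points.

Order the points by $d$. By (6) and (7), no low point lies between two high points, and no high point lies between two low points. Both kinds exist. So either all high points precede all low points, or the reverse holds. Call this the *orientation* of $k$.

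By the supposition and property 2, a maximizer and a minimizer of $H_k$ are still high and low for $k+1$. Hence all $k$ have the same orientation. But by property 4, the high points come first for $k=0$ and last for $k=n$. This is a contradiction. ∎

> **Theorem 6.2.** Every multiply-add unit of precision $p$ and excess $e$, in any format, has width at least
> $$\tfrac23p-O(e+\log p).$$

*Proof.* Let the width be $c$. For each $J\in\mathcal J$, partition $\Omega$ into at most $2^c$ $J$-rectangles. By Lemma 6.1, these at most $2(n+1)2^c$ pairs satisfy the hypothesis of Theorem 5.4 with $s=p/3+O(\lambda)$. ∎

## 7 Rigorous Lower Bound on the Tables

Consider a word program that computes a unit, has address length $\ell$, and executes at most $m\le\log p/(20\log\log p)$ instructions on each input. We may assume $n\le2p$, since otherwise the bound below is trivial. Put $L=\lceil\log p\rceil$.

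For an integer $1\le g\le\sqrt p$, send position $j\in[b]$ to the point $gj/n$ of the circle $\mathbb R/\mathbb Z$. Divide the circle into $L^3$ equal half-open arcs. The positions sent to one arc form a *$g$-block*. A position is a *boundary position* if its image is within $L^{-7}$ of an endpoint of an arc.

For $b'\ge n$, an arc of length $\theta$ lifts to at most $3gb'/n$ intervals that meet $(0,gb'/n]$. Each contains at most $\theta n/g+1$ of the numbers $gj/n$. So the arc receives at most $3(\theta b'+gb'/n)$ positions of $[b']$. It follows that:

- each block contains $O(p/L^3)$ positions of $[n]$;
- there are $O(p/L^3)$ boundary positions in $[b]$.

A *$g$-cut* is a union of $g$-blocks intersected with $[n]$. Let $\mathcal J$ consist of all $g$-cuts for all $g\le\sqrt p$. Then $\lambda=e+O(L^3)$.

Lemma 7.1 shows that, apart from the table addresses, the program passes little information between blocks.

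**Lemma 7.1.** *The set $\Omega$ has a partition into $2^{\ell+O(p/L^2)}$ parts with the following property. For each part there is $g\le\sqrt p$ such that the part is a $J$-rectangle for every $g$-cut $J$.*

*Proof.* The *trace* of a run lists its shift amounts and the leading-zero count of each register that is counted or tested. The trace determines which instructions are executed. There are at most $(2b)^m=2^{O(L^2)}$ traces.

Fix a trace. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le g\le L^{7m}\le\sqrt p$ such that $gs/n$ is within $L^{-7}$ of an integer for every shift amount $s$ in the trace. The same is true for $s=1$, because $g/n\le L^{-7}$. So for these $s$, a position $j$ that is not a boundary position lies in the same block as $j\pm s$, whenever the latter is in $[b]$.

Subdivide the inputs with this trace according to three further records:

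- all table addresses;
- the result bits of each shift at the boundary positions;
- the carries or borrows that enter the boundary positions in each addition or subtraction.

These take $\ell+O(mp/L^3)$ bits, which gives the stated number of parts.

Take two runs from one part, and assign each block to one of the two runs, its *owner*. We claim that the hybrid input executes the same instructions, and that each of its register bits equals the corresponding bit in the owner's run. We use induction on the instructions.

Constants and Boolean operations clearly preserve the claim. A table address or shift amount is common to both runs, and hence to the hybrid. Two words with the same leading-zero count share it with all their hybrids, which handles counts and branches.

In a shift, a result bit at a non-boundary position is zero in all runs or is copied from the same block. At a boundary position the two runs agree, so the owner of the source bit does not matter.

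In an addition, the carry into position $j$ equals the carry in the run that owns $j$. This follows by induction on $j$: either $j-1$ has the same owner, or $j$ is a boundary position and the two runs have the same carry there. Subtraction is identical.

The claim, applied to the result register, is the rectangle property. ∎

**Lemma 7.2.** *For every regular input and every $g\le\sqrt p$, some $g$-cut $J$ has $D_J=O(e+p/L)$.*

*Proof.* Include each block in $J$ independently with probability $1/2$. Fix $U$ and $t$. Since $J$ and $\bar J$ have the same distribution, Lemma 5.1(b) gives
$$\mathbb E_J\,a_J(t)\le t/2+O(\lambda).$$

Put $f(J)=\min_{J'}\big(a_{J'}(t)+|J\triangle J'|\big)$, where $J'$ ranges over the $g$-cuts. Lemma 5.1(a), applied through $J\cup J'$, shows that
$$a_J(t)-O(\lambda)\le f(J)\le a_J(t).$$
Adding or removing one block changes $f$ by $O(p/L^3)$.

McDiarmid's inequality [20] states that if changing the $i$th independent variable changes $f$ by at most $c_i$, then
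$$\Pr[f\ge\mathbb Ef+h]\le\exp\Big(-2h^2\Big/\sum c_i^2\Big).$$
Here $\sum c_i^2=O(p^2/L^3)$. For $h=Cp/L$ with $C$ a large constant, the probability is less than $1/(4(p+1))$.

By a union bound, some $J$ makes $a^X_J(t)$, $a^W_J(t)$, $a^Y_{\bar J}(t)$ and $a^Z_{\bar J}(t)$ all at most $t/2+O(\lambda+p/L)$, for every $t$. Then $F_J$ and $G_{\bar J}$ are everywhere at most $O(e+p/L)$. ∎

> **Theorem 7.3.** Suppose a word program computes a multiply-add unit of precision $p$ and excess $e$, in any format, and executes at most $\log p/(20\log\log p)$ instructions on each input. Then its address length is at least
> $$p-O(e+p/\log p).$$
> In particular, if $e=o(p)$ and each run makes at most $\nu$ table reads, then some table has at least $2^{(1-o(1))p/\nu}$ entries.

*Proof.* Pair each part from Lemma 7.1 with each of its at most $2^{L^3}$ $g$-cuts. By Lemma 7.2, Theorem 5.4 applies with $s=O(e+p/L)$. It gives
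$$\ell+O(p/L^2)+L^3\ge p-O(e+p/L).\qquad∎$$

## 8 Rigorous Lower Bound for Redundant Formats

We now allow any word length. A *cell* is an interval $[i\delta,(i+1)\delta)$ with $i\in\mathbb Z$. Consider a format with operations $\oplus$ and $\otimes$, which return words of the same format, such that:

- **(R1)** Every cell in $[-4,4]$ contains a value. So does every interval $[2^j,2^{j+1}]$ with $0\le j\le p$.
- **(R2)** Whenever the exact sum or product of the values of two words lies in $[-4,4]$, the computed value is within $\delta$ of it.

Let $c_\oplus$ and $c_\otimes$ be the widths of the two operations on these operands. Either width alone can be $O(1)$, as fixed-point and LNS show.

Lemma 8.1 says that eight operations spread any large set of values over many cells.

**Lemma 8.1.** *Let $V$ be a set of at least $2^{3p/4}$ words with values in distinct cells of $[-1,1)$. There is an expression with five additions, three multiplications and fixed constant words that has the following property. For $\Omega(2^p/p^2)$ substitutions of words of $V$ for its variables, all operations fall under (R2), and the results lie in distinct cells of $[-1,1)$.*

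*Proof.* We identify the words of $V$ with their values.

*Step 1: choose an interval.* Among the dyadic intervals $I\subseteq[-1,1)$ with $\delta\le|I|\le2^{-6}$, take one that maximizes $|V\cap I|/|I|^{1/2}$. Put $\rho=|I|$ and $B=V\cap I$. Comparison with the $128$ intervals of length $2^{-6}$ gives $|B|\ge\rho^{1/2}|V|/16$. Since $|B|\le\rho/\delta$, we obtain
$$\rho^2=\Omega(\delta).\tag{8}$$
By maximality, any interval of length $h\ge\delta$ contains $O((h/\rho)^{1/2}|B|)$ points of $B$.

*Step 2: fill an interval of length $O(\rho)$.* Select one value from each cell of $[1/2,1)$, and let $\theta$ be uniform among them. Say that $(x,y),(x',y')\in B^2$ *collide* if
$$|x-x'+\theta(y-y')|\le7\delta.$$
Let $h=\max(|x-x'|,|y-y'|,\delta)$. If $h\ge14\delta$, a collision forces $|y-y'|\ge h/2$ and confines $\theta$ to an interval of length $28\delta/h$. So for every $h$ the collision probability is $O(\delta/h)$.

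There are $O((h/\rho)|B|^4)$ quadruples at distance at most $h$. Summing over the $O(p)$ dyadic ranges of $h$, we find a value $\theta$, with word $\Theta$, that has $O(p\delta|B|^4/\rho)$ collisions.

Let $\xi$ be the left endpoint of $I$, and let $C$ be a word with value within $\delta$ of $-(1+\theta)\xi$. Put
$$E(X,Y)=\big(X\oplus(\Theta\otimes Y)\big)\oplus C.$$
On $B^2$ its value is within $3\delta$ of $x+\theta y+v(C)$, and lies in $[-6\rho,6\rho]$. Two pairs whose results lie in the same cell collide. By Cauchy–Schwarz, the results therefore meet $\Omega(\rho/(p\delta))$ cells. Keep one result from every fifth occupied cell. This gives a set $\mathcal E$ of $\Omega(\rho/(p\delta))$ words whose values are at least $4\delta$ apart.

*Step 3: magnify and add.* By (R1), some word $\Lambda$ has its value in $[1/(32\rho),1/(16\rho)]$. The products $\Lambda\otimes E$ with $E\in\mathcal E$ have absolute value at most $3/8+\delta$.

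The products in an interval of length $32\rho$ come from values of $E$ in an interval of length $O(\rho^2)$. By (8), there are $O(\rho^2/\delta)$ such $E$. So we can greedily select $\Omega(1/(p\rho))$ products that are at least $16\rho$ apart.

Add each $E'\in\mathcal E$ to each selected product. The exact sums are at least $4\delta$ apart and have absolute value below $1/2$. The computed sums thus lie in $\Omega(1/(p^2\delta))$ distinct cells of $[-1,1)$. The required expression is
$$\big(\Lambda\otimes E(X,Y)\big)\oplus E(X',Y').\qquad∎$$

> **Theorem 8.2.** Every format with operations satisfying (R1) and (R2), whatever its length, has
> $$5c_\oplus+3c_\otimes\ge p/4-O(\log p).$$

*Proof.* Let $N_k$ be the largest number of cells of $[-1,1)$ met by a set of words that all agree outside $[k]$. Then $N_0=1$, $N_{k+1}\le2N_k$ and $N_n=2^{p+1}$. Choose $k$ with $2^{3p/4}\le N_k<2^{3p/4+1}$. Apply Lemma 8.1 to a set $V$ of $N_k$ words that agree outside $[k]$ and lie in distinct cells.

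The party holding the bits outside $[k]$ sees the same input in every substitution. Its part of the final result is therefore determined by the eight transcripts. So the results meet at most $2^{5c_\oplus+3c_\otimes}N_k$ cells of $[-1,1)$. By the lemma, this number is $\Omega(2^p/p^2)$. ∎

## 9 Tightness of the Bounds

### 9.1 LNS attains both bounds

Consider a base-2 LNS with $f$ fractional bits, stored in order of significance. They follow a *head* of $O(\log f)$ bits, which holds the sign, a zero flag and the integer part.

For logarithms $P\ge Q$, addition and subtraction return $P+\tilde\Phi^\pm(Q-P)$. We assume only that $\tilde\Phi^\pm$ takes values in $2^{-f}\mathbb Z$ and that
$$|\tilde\Phi^\pm-\Phi^\pm|\le\kappa2^{-f},\qquad1\le\kappa\le f^{O(1)}.\tag{9}$$
Correct rounding satisfies (9). The theorems of [1] give bounds of this form for interpolated tables with sufficiently fine spacing.

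> **Theorem 9.1.** Assume (9), and that there is no overflow or underflow. Then LNS addition, subtraction and multiply-add have width at most $\frac23f+O(\log f)$. A single algorithm, in which only neighbouring positions communicate, meets this bound at all cuts at once.

*Proof.* Regard the head as position $0$. Let link $a$ join positions $a$ and $a+1$. Fixed-point addition, comparison and selection use $O(1)$ bits per link. Broadcasting head bits uses $O(\log f)$ bits per link, also within the head. It remains to compute $R=\tilde\Phi^\pm(-u)$ in two's complement, where $u=P-Q$.

If $u=0$, this fact is broadcast and nothing more is needed. Otherwise broadcast the integer part of $u$ and the position $s$ of its leading one, taking $s=0$ if $u\ge1$. Forward all bits of $u$ after position $s$ to the *hub* at position $h=\lceil2f/3\rceil$. The hub computes $R$ and sends each bit beyond position $h$ to its place. A link $a\ge h$ carries at most $2(f-a)\le\frac23f$ bits for these two tasks.

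For $a=h-1,\dots,0$, position $a+1$ conveys $R_a=\lfloor2^aR\rfloor$ to position $a$. From $R_a$, that position obtains its own result bit and, when $a\ge1$, the number $R_{a-1}$. There are two cases.

- **Case 1: $a\le s$.** No forwarded bit of $u$ has used link $a$. Since $|R|=O(f)$, all of $R_a$ can be sent in $a+O(\log f)$ bits.

- **Case 2: $a>s$.** The link has forwarded $a-s$ bits. Position $a$ knows the truncation $u_a$ of $u$ to $a$ fractional bits, and $u_a\ge2^{-s}$. On $[-u,-u_a]$,
$$|(\Phi^\pm)'|\le\frac1{2^{u_a}-1}\le2^{s+1}.$$
So $R_a$ is within $2^{s+1}+\kappa+1$ of the known number $2^a\Phi^\pm(-u_a)$. Its lowest $s+O(\log f)$ bits identify it.

In both cases link $a$ carries at most $a+O(\log f)\le\frac23f+O(\log f)$ bits. ∎

Case 2 explains why the singularity of $\Phi^-$ costs no width. Each extra bit caused by the large derivative is offset by a leading zero of the argument.

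**Corollary 9.2.** *Among units with $e=o(p)$, the least width is $(2/3+o(1))p$. Under the instruction limit of Theorem 7.3, the least address length is $(1+o(1))p$. LNS attains both.*

*Proof.* A correctly rounded LNS with $f=p+O(1)$ and a head of constant length is a unit of precision $p$ and excess $O(1)$. Theorem 9.1 bounds its width.

For the address length, compute $d=\log x+\log y-\log z\in[-1,2]$ with two instructions. Read the rounded value of $\log(1+2^d)$ from one table with $f+2$ address bits, and add $\log z$. Theorems 6.2 and 7.3 give the matching lower bounds. ∎

### 9.2 Floating-point does not attain the width bound

**Proposition 9.3.** *Let $p=5h$. Suppose a multiplier takes binary significands $x,y\in[1,5/4)$ with $p$ fractional bits, in the usual order, and returns a significand with $p$ fractional bits within $\delta$ of $xy$. Then its width is at least $\frac65p-O(1)$.*

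The proof is in the Appendix.

## 10 Concluding Remarks

### 10.1 Contribution

1. Among all compact encodings of the reals, LNS has asymptotically the least width for multiply-add. The optimum is two thirds of the precision.
2. For short word programs, LNS also has asymptotically the least address length. With a bounded number of reads, no compact format avoids exponentially large tables.
3. Once the range reaches $2^p$, no amount of redundancy gives both addition and multiplication width $o(p)$.

### 10.2 Future Directions

**Uniqueness.** We have not shown that every optimal format is essentially logarithmic.

**Several tables and redundancy.** The table size $2^{(1-o(1))p/\nu}$ is shown to be sharp only for $\nu=1$. The best constant in Theorem 8.2 is also open.

**Short words.** The lower-order terms have not been optimized. Explicit versions of Lemmas 5.1 and 5.2 would be needed to draw conclusions at the word lengths used in machine learning.

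## Appendix: Proof of Proposition 9.3

Cut after $3h$ fractional bits, and write
$$x=1+i2^{-3h}+\alpha2^{-5h},\qquad y=1+j2^{-3h}+\beta2^{-5h},$$
where $0\le\alpha,\beta<2^{2h}$ and $0\le i,j<2^{3h-2}$. There are $2^{10h-4}$ inputs.

**Good inputs.** Consider the integer offsets $(i',j')$ with $|i'|,|j'|<2^h$. Call an offset *silent* for $(x,y)$ if
$$i'y+j'x+i'j'2^{-3h}$$
is within $2^{1-2h}$ of an integer. If adding an offset to $(i,j)$ leaves the last $2h$ result bits unchanged, then the two exact products differ by a multiple of $2^{-3h}$ up to $2\delta$. So that offset is silent.

Suppose $i'\ne0$ and fix $x$. As $y$ varies, the displayed quantity comes close to $O(|i'|)$ integers, each for $O(2^{3h}/|i'|)$ values of $y$. So the offset is silent with probability $O(2^{-2h})$. The case $j'\ne0$ is symmetric. The expected number of silent offsets is therefore $O(1)$. For an absolute constant $C$, at least half of the inputs have at most $C$ silent offsets. Call these inputs *good*.

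**Size of a rectangle.** The inputs with a given transcript form a product $\mathcal A\times\mathcal B$, where $(\alpha,\beta)\in\mathcal A$ and $(i,j)\in\mathcal B$. On this set the result is a function of $(\alpha,\beta)$ plus a function of $(i,j)$. Its mixed differences vanish, so those of $xy$ are at most $4\delta$ in absolute value. Writing $\Delta$ for differences within $\mathcal A$ or $\mathcal B$, we get
$$|\Delta\alpha\,\Delta j+\Delta\beta\,\Delta i|\le2^{3h+2}.$$
Let $\mathcal B'$ be the set of *tiles* $(I,J)=(\lfloor i/2^h\rfloor,\lfloor j/2^h\rfloor)$ met by $\mathcal B$. Then
$$|\Delta\alpha\,\Delta J+\Delta\beta\,\Delta I|\le6\cdot2^{2h}.\tag{10}$$

Let $u$ be the largest $|\Delta\alpha|$ with $\Delta\beta=0$, and let $u'$ be the largest $|\Delta I|$ with $\Delta J=0$. Let $r_\beta$ and $r_J$ be the largest $|\Delta\beta|$ and $|\Delta J|$. All four numbers are below $2^{2h}$. By (10), both $ur_J$ and $u'r_\beta$ are at most $6\cdot2^{2h}$. Hence
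$$|\mathcal A||\mathcal B'|\le(u+1)(r_\beta+1)(u'+1)(r_J+1)=O(2^{4h}).$$

Fix an element of $\mathcal A$ and a tile. The corresponding inputs of the rectangle share their last $2h$ result bits. If one of them is good, there are at most $C$ of them. So a rectangle contains $O(2^{4h})$ good inputs, and the protocol has $\Omega(2^{6h})$ transcripts. ∎
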